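# Risk-Sensitive Online Selection in Large Matroid Markets: Optimal Guarantees and a Logarithmic Adaptivity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of $k$ identical units, facing buyers with values in $[L,U]$, can use correlated posted prices to remove the cost of tail risk as $k\to\infty$. The competitive ratio under conditional value-at-risk (CVaR) then tends to the risk-neutral optimum $1+\ln\theta$, where $\theta=U/L$. We determine what becomes of this phenomenon under an arbitrary matroid constraint, against an oblivious adversary.

If the seller learns each value after quoting a price, we give a truthful mechanism whose revenue stochastically dominates that of offering an independent random price to every member of the offline optimum. For every matroid and every fixed risk level $\delta$, its ratio tends to $1+\ln\theta$ as the optimum grows. Posted prices that observe only purchase decisions cannot do this. For $\delta\in(0,1)$, their best large-market ratio over all matroids is $\Theta_\delta(\theta^{1/\lceil 1/(1-\delta)\rceil})$, even with unlimited personalized price changes. For fixed $\theta$ and $\delta$ and rank $k$, the transition between these two ratios occurs when past values may be consulted $\Theta(\log k)$ times. We also obtain a large-market ratio of $O(d\log(2d\theta))$ for intersections of $d$ matroids and for auctions with bundles of size at most $d$.

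## 1 Introduction

An online allocation is run once, so a guarantee in expectation can be a poor guide to its outcome. Consider a seller who may serve any independent set of a matroid, and buyers whose values lie in a known range $[L,U]$. One random price, offered to everyone, attains the optimal expected competitive ratio $1+\ln\theta$, where $\theta=U/L$. However, the whole market then depends on a single draw, and adding buyers does not reduce the risk.

Nekouyan, Sun, Boutaba and Tan [1] study this issue for $k$ identical units. They measure welfare by $\mathsf{CVaR}_\delta$, its average over the worst $\delta$-fraction of runs. They show that correlated posted-price mechanisms (PPMs) attain the ratio $1+\ln\theta$ at every risk level as $k\to\infty$, and they ask how far their framework extends to other allocation problems. Their prices are indexed by the number of units sold. In a general matroid this count says little, because a few sales can exhaust exactly the part of the supply that later buyers need.

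This raises two questions. Can a large market be made safe without any loss in the competitive ratio? If so, what must the seller observe, and how often? We answer both for the class of all matroids, with instances fixed in advance. Here a *large market* is an instance with a large offline optimum, and a *review* is an occasion on which the pricing rule learns the values of past buyers. Table 1 summarizes the answers.

| Constraint | Mechanisms | $\mathsf{CVaR}_\delta$ ratio |
|---|---|---|
| $k$ identical units, $k\to\infty$ | PPMs | $1+\ln\theta$, optimal [1] |
| All matroids | $\omega(\log k)$ reviews | $1+\ln\theta$, optimal (**Theorems 2, 3**) |
| All matroids | PPMs, or $o(\log k)$ reviews | $\Theta_\delta(\theta^{1/\lceil 1/(1-\delta)\rceil})$, optimal order (**Theorem 4**) |
| $d$ matroids, or bundles of size $\le d$ | Prices with a lottery | $O(d\log(2d\theta))$ (**Theorem 5**) |

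*Table 1: Results for fixed $\theta>1$ and $\delta\in(0,1)$, where $k$ is the rank. The last three rows are large-market ratios.*

### 1.1 Our Contribution and Techniques

Our main result is a decoupling theorem. A seller who observes past values can earn, in the sense of stochastic dominance, as much as one who knows the optimal set and offers each of its members an independent random price. Tail bounds for independent sums therefore transfer to every matroid with no loss. The additive cost of risk is of order $\sqrt{\mathrm{OPT}}$ for fixed $L,U,\delta$, and this order is optimal.

We then identify the information that this requires. For fixed $\theta,\delta,\varepsilon$, only $O(\log k)$ reviews are needed to come within a factor $1-\varepsilon$ of the optimal large-market guarantee. With a sufficiently small multiple of $\log k$ reviews, the ratio on binary matroids is polynomial in $\theta$ for every fixed $\delta<1$. In particular, for $\delta\le 1/2$ the best large-market ratio of PPMs lies between $\sqrt\theta/6$ and $4\sqrt\theta$. Posted prices and general truthful mechanisms are thus equally good in expectation but exponentially far apart in the tail.

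Two ideas drive the proofs. First, our mechanism can be analyzed in order of *price* instead of time. Once the cheaper sales are fixed, the buyers eligible for the next range of prices form a basis of a minor, and their sales are decided by fresh randomness. Second, a PPM can confirm that a buyer is valuable only by selling to her. If the valuable buyers lie in a hidden subspace, it cannot learn the dimension of that subspace until it has nearly sold it out. Appendix A discusses earlier work, including the valuation tracking of Ma, Simchi-Levi and Teo [4], on which our pricing rule builds.

## 2 Problem Setting

Let $M$ be a finite matroid of rank $k$, with rank function $r$ and closure operator $\mathrm{cl}$. Write $r(X\mid Y)=r(X\cup Y)-r(Y)$. An instance $I$ is a sequence of buyers $(e_t,v_t)$, $t=1,\dots,T$, with distinct public elements $e_t$ and private values $v_t$. The length $T$ is unknown to the seller.

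Let $S_t$ be the set served before buyer $t$. The seller quotes a price $p_t$, which must be $\infty$ if $e_t\in\mathrm{cl}(S_t)$, and the buyer purchases if and only if $v_t\ge p_t$. We write $\mathrm{ALG}$ for the welfare, $\mathrm{REV}\le\mathrm{ALG}$ for the revenue, and $\mathrm{OPT}$ for the largest total value of an independent set of buyers.

**Assumption 1.** The instance is fixed independently of the seller's randomness. All values lie in a known interval $[L,U]$ with $0<L<U$. We put $\theta=U/L$ and $\alpha^\star=1+\ln\theta$.

**Definition 1.** For $\delta\in(0,1]$ and a bounded random variable $X$ with quantile function $Q$, let $\mathsf{CVaR}_\delta[X]=\frac1\delta\int_0^\delta Q(u)\,du$.

**Definition 2.** A mechanism consists of a pricing rule and a monitor, which share a random seed. After each buyer leaves, the monitor learns her value and may call a *review*, which passes all values so far to the pricing rule. The price $p_t$ may depend on the seed, on $e_1,\dots,e_t$, on earlier purchase decisions, and on earlier reviews. The mechanism has *review cap* $\Delta$ if it never calls more than $\Delta$ reviews. A *PPM* is a mechanism with $\Delta=0$.

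A buyer's report does not affect her own price, so truthful reporting is a dominant strategy. Our $\Delta$ counts reviews, whereas the cap in [1] counts price changes. Every mechanism of [1] is a PPM in our sense. Our lower bounds allow the mechanism to know $M$ in advance.

Small instances carry unavoidable risk. Take one item, $\delta\le1/2$, and a first buyer of value $L$. A finite ratio requires serving her with probability above $1-\delta\ge\delta$, and a second buyer of value $U$ then forces the ratio $\theta$. We therefore evaluate a family of mechanisms, one for each matroid, by its *large-market ratio*
$$
\lim_{B\to\infty}\ \sup_{(M,I):\ \mathrm{OPT}\ge B}\ \frac{\mathrm{OPT}}{\mathsf{CVaR}_\delta[\mathrm{ALG}]} .
$$

### 2.1 The Algorithm: Pricing with Protected Spans

A *price list* on a set $\mathcal P\subseteq[L,U]$ is a random nonempty increasing sequence $\Pi\subseteq\mathcal P$, finite or infinite, whose restrictions to disjoint intervals are independent. Write $P=\min\Pi$. We use two kinds of lists.

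- For a finitely supported distribution $F$, include each support point $p$ independently with probability $F(\{p\})/F([p,U])$. Then $P\sim F$.
- The list $\Pi^\star$ contains $L$ with probability $1/\alpha^\star$, together with an independent Poisson process on $(L,U)$ of intensity $dp/(p\ln(U/p))$.

For $\Pi^\star$ we have $\Pr[P>x]=\ln(U/x)/\alpha^\star$ on $[L,U]$, and hence
$$
\mathbb E\big[P\,\mathbf 1\{P\le v\}\big]=v/\alpha^\star\qquad\text{for all }v\in[L,U]. \tag{1}
$$

> **Algorithm 1: Span Pricing with price list $\Pi$**
>
> 1. Start with $A(p)=\emptyset$ for all $p$, and draw a copy of $\Pi$.
> 2. Quote buyer $t$ the price
> $$p_t=\min\{p\in\Pi:\ e_t\notin\mathrm{cl}(S_t\cup A(p))\},\qquad \min\emptyset=\infty .$$
> 3. At a review, set $A(p)$ to the elements of all past buyers with value at least $p$, and replace $\Pi$ by an independent copy.

The span of $S_t\cup A(p)$ has already had its chance to be sold at price $p$, so it is protected from a second chance. The rule always keeps the served set independent, and it needs independence queries only among buyers who have arrived.

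Reviews divide the buyers into *epochs*. Let $A_t(p)=\{e_u:u<t,\ v_u\ge p\}$. A review schedule has *width at most $s$* if, for every $p\in\mathcal P$, the buyers of any one epoch increase $r(A_t(p))$ by at most $s$. Reviewing after every buyer gives width at most $1$. Never reviewing gives the single random price.

## 3 Main Results

We first state the decoupling theorem and then derive its consequences for tail risk and adaptivity. Assumption 1 is in force throughout, and complete proofs are in the appendices.

**Decoupling the Matroid.** Independent decisions interact badly in a matroid. If the edges of $K_{2,N}$ are accepted independently at a constant rate whenever feasible, the two hubs become connected with probability tending to one. A later valuable edge between them is then lost. Protecting spans prevents this kind of accumulation.

**Theorem 1 (Decoupling).** *Fix a matroid, an instance and a price list. Run Algorithm 1 with a review schedule that does not depend on the seed and has width at most $s$, where $s\ge1$. Let $w_1,\dots,w_N$ be the values in an optimal set. There are random variables $Y_1,\dots,Y_N$ such that:*

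1. *$\mathrm{REV}\ge\sum_iY_i$ on every run;*
2. *each $Y_i$ has the law of $P\,\mathbf 1\{P\le w_i\}$;*
3. *if $s=1$, the $Y_i$ are mutually independent;*
4. *for every $\lambda>0$, $\ \mathbb E\,e^{-\lambda\sum_iY_i}\le\prod_i\big(\mathbb E\,e^{-s\lambda Y_i}\big)^{1/s}$.*

*Proof Sketch of Theorem 1.* We expose the price lists from low prices to high. At each stage the eligible buyers form a basis after the cheaper sales are contracted. We keep one token for each optimal buyer and place the unpaid tokens on distinct members of this basis. An exchange lemma shows that this can be done so that, whichever members are sold, the remaining tokens can be placed again. See Appendix B. ∎

**Risk-Sensitive Pricing with Full Adaptivity.** By (1), the list $\Pi^\star$ gives the optimal expected ratio under every seed-independent schedule. Frequent reviews add concentration.

**Theorem 2 (Optimal Tail Guarantee).**

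1. *Run Algorithm 1 with $\Pi^\star$ and a review after every buyer. For every matroid, every instance and all $\delta\in(0,1]$,*
$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\ \ge\ \frac{\mathrm{OPT}}{\alpha^\star}-\sqrt{\frac{2U\,\mathrm{OPT}\,\ln(1/\delta)}{\alpha^\star}} .
$$
2. *For $\delta\in(0,1)$ there is $c=c(\theta,\delta)>0$ such that, for all large $k$, every mechanism has an instance on a partition matroid of rank $k$ with $kL\le\mathrm{OPT}\le kU$ and*
$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\le \mathrm{OPT}/\alpha^\star-cL\sqrt k .
$$

The mechanism in part 1 does not depend on $\delta$, and the bound also holds for its revenue. When the matroid has no short circuits, the large-market qualification can be removed.

**Corollary 1.** *Fix $\theta$ and $\delta\in(0,1]$. On matroids in which every set of at most $g$ elements is independent, a mechanism with unrestricted reviews satisfies $\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge(1-o(1))\,\mathrm{OPT}/\alpha^\star$ on all instances, as $g\to\infty$.*

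The large-inventory limit of [1] is the case of uniform matroids, where $g=k$ and posted prices suffice.

**Risk-Sensitive Pricing with Logarithmic Adaptivity.** Theorem 1 tolerates epochs whose width is a small fraction of the market. Epochs can therefore grow geometrically.

**Theorem 3 (Few Reviews Suffice).** *For $\varepsilon,\delta\in(0,1)$, there is a mechanism that, on every matroid of rank $k$, calls*
$$
O\!\big(\theta\,(\alpha^\star)^2\,\varepsilon^{-3}\,\ln(e/\delta)\,\ln(2\alpha^\star k/\varepsilon)\big)
$$
*reviews and satisfies, on every instance,*
$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\ \ge\ (1-\varepsilon)\frac{\mathrm{OPT}}{\alpha^\star}-\sqrt{\frac{2U\,\mathrm{OPT}\,\ln(1/\delta)}{\alpha^\star}} .
$$

Theorems 2 and 3 and Corollary 1 are proved in Appendix C.

**The Limits of Posted Prices.** No amount of repricing can substitute for these reviews.

**Theorem 4 (Few Reviews Are Necessary).** *Let $\delta\in(0,1)$ and $n=\lceil1/(1-\delta)\rceil$.*

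1. *There is $c=c(\theta,\delta)>0$ such that every family of mechanisms with review cap $\Delta(k)\le c\ln k$ for all large $k$ has large-market ratio at least $\theta^{1/n}/6$. This holds already on binary matroids.*
2. *There is a PPM whose large-market ratio over all matroids is at most $C_\delta\theta^{1/n}$, where $C_\delta=2n\delta/(\delta-1+\frac1{n-1})$.*

*Proof Sketch of Theorem 4.* Valuable buyers lie in a random subspace, and their values rise in phases. In the $i$-th of $n$ scenarios there are $i$ such phases, and the dimension decreases geometrically in $i$. The scenarios look alike until the subspace is nearly exhausted, so a run can be suited to only one of them. Some scenario therefore succeeds with probability at most about $1/n\le1-\delta$. To handle reviews, we concatenate $\Theta(\log k)$ such markets of growing size. See Appendix D. ∎

**Corollary 2 (Adaptivity Threshold).** *Fix $\theta$ and $\delta\in(0,1)$. The best large-market ratio over all matroids with review cap $\Delta(k)$ equals $1+\ln\theta$ if $\Delta(k)/\ln k\to\infty$. It lies in $[\theta^{1/n}/6,\ C_\delta\theta^{1/n}]$ if $\Delta(k)/\ln k\to0$.*

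*Proof.* In the first case, apply Theorem 3 with $\varepsilon=\varepsilon(k)$ tending to zero slowly, and note that $\mathrm{OPT}\ge B$ forces $k\ge B/U$. Theorem 2(2) gives the matching lower bound. The second case is Theorem 4. ∎

**Several Constraints and Combinatorial Buyers.** Let $M$ be a direct sum of matroids. A *$d$-bundle* is a nonempty set of at most $d$ elements, with at most one from each summand. Buyer $t$ has a public finite family of $d$-bundles with private values $v_t(B)\in[L,U]$, and receives at most one bundle. Different buyers use different, possibly parallel, elements. The union of the allocated bundles must be independent.

This model includes intersections of $d$ matroids, weighted matching with edge arrivals, and combinatorial auctions with arbitrary supplies and bundles of size at most $d$.

**Theorem 5 (Bundles).** *Let $m=\lfloor\log_2(2d\theta)\rfloor+1$. In the $d$-bundle model there is an online mechanism, truthful for every seed, such that for every instance and all $\delta\in(0,1]$,*
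$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\ \ge\ \frac{\mathrm{OPT}}{32\,dm}-U\ln(1/\delta).
$$

This mechanism posts prices, observes which bundle is requested, and grants the request by lottery. It is not a PPM, because it sees requests that do not become sales. For $d=1$, this small change already reduces the polynomial ratio of Theorem 4 to a logarithmic one. The proof is in Appendix E.

## 4 Conclusion

For bounded values and an oblivious adversary, tail risk has no asymptotic cost in any large matroid market, provided that the seller can learn from the buyers it turns away. For fixed parameters, logarithmically many reviews of this information come arbitrarily close to the optimal ratio. Asymptotically fewer are, in the worst case, no better than posted prices up to a factor depending on $\delta$.

We have not determined the best dependence of the number of reviews on $\theta$ and $\varepsilon$, and we do not claim that Theorem 5 is optimal. It would also be useful to characterize the matroids on which PPMs attain the large-market ratio $1+\ln\theta$.

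## References

1. H. Nekouyan, B. Sun, R. Boutaba, X. Tan. Risk-sensitive online selection with bounded adaptivity. arXiv:2512.02427.
2. B. Sun, H. Nekouyan Jazi, X. Tan, R. Boutaba. Static pricing for online selection problem and its variants. WINE 2024.
3. M. Ball, M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Operations Research*, 2009.
4. W. Ma, D. Simchi-Levi, C.-P. Teo. On policies for single-leg revenue management with limited demand information. *Operations Research*, 2021.
5. M. Babaioff, N. Immorlica, R. Kleinberg. Matroids, secretary problems, and online mechanisms. SODA 2007.
6. N. Christianson, B. Sun, S. Low, A. Wierman. Risk-sensitive online algorithms. COLT 2024.
7. M. Dinitz, S. Im, T. Lavastida, B. Moseley, S. Vassilvitskii. Controlling tail risk in online ski-rental. SODA 2024.
8. M. Basiak, M. Bienkowski, Y. Shin, A. Tatarczuk. Pure tail constraints for online problems. arXiv:2609.35337.
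9. S. Leonardi, A. Marchetti-Spaccamela, A. Presciutti, A. Rosén. On-line randomized call control revisited. *SIAM Journal on Computing*, 2001.
10. D. Komm, R. Královič, R. Královič, T. Mömke. Randomized online algorithms with high probability guarantees. STACS 2014.
11. M. Mihail, T. Tröbst. Online matching with high probability. arXiv:2112.07228.
12. M. Adamczyk, S. Arndt, B. Moseley, K. Pruhs, M. Zlatin. Matroid contention resolution with concentration. arXiv:2607.09268.
13. H. Beyhaghi, T. Z. He, C. Musco. Constrained online selection with predictions: matroid secretary, knapsack, and matching. arXiv:2611.29952.
14. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.
15. S. Dughmi, Y. H. Kalayci, N. Patel. Limitations of stochastic selection with pairwise independent priors. arXiv:2310.05240.
16. P. Krysta, B. Vöcking. Online mechanism design (randomized rounding on the fly). ICALP 2012.

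## Appendix A: Further Related Work

**Online Selection and Valuation Tracking.** Optimal expected ratios for identical units are known through booking limits [3] and static prices [2]. Random thresholds for matroids appear in [5]. Ma, Simchi-Levi and Teo [4] introduced valuation tracking for identical units. It records past values unit by unit and draws a new price conditioned to exceed the recorded value. Algorithm 1 borrows this idea of not repeating a price that has already been tried. A matroid has no units to which buyers can be assigned, so we replace the records by spans, and our tokens exist only in the analysis.

**Risk-Aware Randomized Algorithms.** The CVaR-competitive ratio is due to Christianson et al. [6]. Related tail constraints are studied in [7, 8]. Concentration has been investigated for call control [9], for a class of minimization problems [10], and for Ranking in online matching [11]. Adamczyk et al. [12] prove concentration for matroid contention resolution, which rounds a given fractional solution. No such solution is available in advance in our setting.

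**Sources of Techniques.** Lemma 2 is an exchange argument of a standard kind, and similar rank estimates appear in secretary problems, for example in [13]. Our use of Hölder's inequality follows Finner [14]. Random subspaces of binary matroids were used for lower bounds in stochastic selection by Dughmi et al. [15]. The combination of multiplicative prices and a lottery in Theorem 5 comes from Krysta and Vöcking [16]. We add the span-based prices and the tail analysis.

## Appendix B: Revisiting Theorem 1: Proof of Decoupling

**Notation.** Let $\tau_1<\dots<\tau_m$ be the distinct values in the instance, and let $\tau_0=0$. *Band* $j$ is the interval $J_j=(\tau_{j-1},\tau_j]$. For $p\in J_j$ we have $A_t(p)=A_t(\tau_j)$. Let $E_j=\{e_t:v_t\ge\tau_j\}$. Let $S^j$ be the set sold, over the whole run, at prices in $J_j$, and put $S^{<j}=\bigcup_{i<j}S^i$.

Let $b(t)$ be the epoch of buyer $t$, which is deterministic by hypothesis. Let $\Pi_b$ be the list used in epoch $b$, and put $\pi_{b,j}=\min(\Pi_b\cap J_j)$. The variables $\pi_{b,j}$ are mutually independent. Let $\mathcal F_j$ be the $\sigma$-field generated by those in bands $1,\dots,j$.

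We first remove the dependence of the rule on when $A(p)$ was last updated. Let $p\in\Pi_{b(t)}$, and let $u<t$ be a buyer of the same epoch with $v_u\ge p$. Either $e_u\in\mathrm{cl}(S_u\cup A(p))$, or she was quoted at most $p$ and purchased. In both cases $e_u\in\mathrm{cl}(S_t\cup A(p))$. Hence
$$
p_t=\min\{p\in\Pi_{b(t)}:\ e_t\notin\mathrm{cl}(S_t\cup A_t(p))\}. \tag{2}
$$

Define the *candidates* of band $j$ by
$$
C^j=\{e_t\in E_j\setminus S^{<j}:\ e_t\notin\mathrm{cl}(S_t\cup A_t(\tau_j))\}.
$$

**Lemma 1.** *For every band $j$:*

*(a) $S^j=\{e_t\in C^j:\pi_{b(t),j}<\infty\}$, and each such buyer pays $\pi_{b(t),j}$.*

*(b) $S^{<j}$ and $C^j$ are $\mathcal F_{j-1}$-measurable.*

*(c) $C^j$ is a basis of $E_j$ for the rank function $r(\cdot\mid S^{<j})$.*

*(d) If $J_j\cap\mathcal P\ne\emptyset$, each epoch contains at most $s$ members of $C^j$.*

*Proof.* (a) By (2), a candidate with $\pi_{b(t),j}<\infty$ is quoted at most $\pi_{b(t),j}\le v_t$, so she purchases. She is not in $S^{<j}$, so her price is exactly $\pi_{b(t),j}$. Conversely, a buyer who pays a price in $J_j$ has value at least $\tau_j$, and she is a candidate by (2).

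(b) Every buyer served in band $j$ or above belongs to $E_j$. Therefore
$$
S_t\cup A_t(\tau_j)=\big(S^{<j}\cap\{e_1,\dots,e_{t-1}\}\big)\cup A_t(\tau_j). \tag{3}
$$
So $C^j$ is determined by $S^{<j}$. The claim follows from (a) by induction on $j$.

(c) Each $e_t\in S^{<j}\cup C^j$ lies outside $\mathrm{cl}(S_t\cup A_t(\tau_j))$. For candidates this is the definition. For $e_t\in S^{<j}$ it follows from (2), since $A_t(p_t)\supseteq A_t(\tau_j)$. This closure contains all earlier members of $S^{<j}\cup C^j$, so that set is independent.

By (3), every $e_t\in E_j$ outside $S^{<j}\cup C^j$ is spanned by $S^{<j}$ and earlier members of $E_j$. Induction on $t$ gives $E_j\subseteq\mathrm{cl}(S^{<j}\cup C^j)$.

(d) Each candidate increases the rank of $A_t(\tau_j)$, which equals $A_t(p)$ for $p\in J_j\cap\mathcal P$. ∎

**Lemma 2.** *Let $C$ be a basis of a matroid with rank function $\rho$. To each set $X$ one can assign $C(X)\subseteq C$, monotonically in $X$, so that $|C(X)|=\rho(X)$ and*
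$$
\rho(X\mid Z)\ge|C(X)\setminus Z|\qquad\text{for all }Z\subseteq C .
$$

*Proof.* Order $C$. Let $C(X)$ consist of those members that are spanned by $X$ together with their predecessors in $C$. This set is monotone in $X$. Put $D=C\setminus C(X)$.

Adding $C$ to $X$ in order raises the rank exactly at the members of $D$. Thus $|D|=|C|-\rho(X)$, and $\rho(X\cup D')=\rho(X)+|D'|$ for all $D'\subseteq D$. Taking $D'=Z\cap D$ gives
$$
\rho(X\cup Z)-|Z|\ge|C(X)|+|Z\cap D|-|Z|=|C(X)\setminus Z| .\qquad\blacksquare
$$

**Proof of Theorem 1.** Create a token of value $w_i$ for each $i$. Token $i$ is *active* in band $j$ if $w_i\ge\tau_j$ and it has not been paid in an earlier band. We process the bands in increasing order and maintain
$$
r(E_\ell\mid S^{<j})\ \ge\ \#\{i\text{ active in band }j:\ w_i\ge\tau_\ell\}\qquad\text{for all }\ell\ge j. \tag{4}
$$
For $j=1$ this holds because the optimal set is independent.

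In band $j$, apply Lemma 2 to the matroid on $E_j$ with rank function $r(\cdot\mid S^{<j})$ and basis $C=C^j$. We obtain nested sets $C(E_m)\subseteq\dots\subseteq C(E_j)$, whose sizes are the left sides of (4). Take the active tokens in decreasing order of value, and place a token of value $\tau_\ell$ on an unoccupied member of $C(E_\ell)$. By (4), one is always available. With fixed tie-breaking, the placement is $\mathcal F_{j-1}$-measurable.

A token placed on $e_t$ *reads* $\pi_{b(t),j}$, and is paid that amount if it is finite. By Lemma 1(a), this is exactly the payment of buyer $t$. For $\ell>j$, the unpaid tokens of value at least $\tau_\ell$ occupy distinct members of $C(E_\ell)\setminus S^j$. Lemma 2 with $Z=S^j$ therefore gives (4) for band $j+1$.

Let $Y_i$ be the payment to token $i$, or zero if it is never paid. No sale pays two tokens, which proves part 1.

Given $\mathcal F_{j-1}$, every active token reads a variable with the law of $\min(\Pi\cap J_j)$. It is paid the first finite variable that it reads in the bands up to $w_i$. Since $\Pi$ is independent across bands, part 2 follows.

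In a band disjoint from $\mathcal P$, all variables equal $\infty$. In any other band, each variable is read by at most $s$ tokens, by Lemma 1(d). If $s=1$, the active tokens thus read conditionally independent variables in every band. Their joint evolution is the same as if each had its own copy of $\Pi$, which proves part 3.

For part 4, put $G_i^j=\mathbb E[e^{-s\lambda Y_i}\mid\mathcal F_j]$. The law of a token's future readings does not depend on its placements, so $G_i^j$ depends only on whether and how much token $i$ has been paid. Given $\mathcal F_{j-1}$, it is therefore either constant or a function of the one variable that the token reads.

Group the tokens with nonconstant $G_i^j$ by that variable. The groups are conditionally independent and have size at most $s$. Hölder's inequality within each group gives
$$
\mathbb E\Big[\prod_i(G_i^j)^{1/s}\ \Big|\ \mathcal F_{j-1}\Big]\le\prod_i(G_i^{j-1})^{1/s}.
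$$
Iterating from $j=m$ down to $j=1$ proves part 4. ∎

## Appendix C: Revisiting Theorems 2 and 3: From Decoupling to Tail Guarantees

For $\lambda>0$, Jensen's inequality gives
$$
e^{-\lambda\,\mathsf{CVaR}_\delta[X]}\le\frac1\delta\int_0^\delta e^{-\lambda Q(u)}\,du\le\frac1\delta\,\mathbb E\,e^{-\lambda X}. \tag{5}
$$

**Lemma 3.** *In the setting of Theorem 1, suppose that $\sum_i\mathbb EY_i\ge\mu>0$. Then for $\varepsilon,\delta\in(0,1]$,*
$$
\Pr[\mathrm{REV}\le(1-\varepsilon)\mu]\le e^{-\varepsilon^2\mu/(2sU)},\qquad
\mathsf{CVaR}_\delta[\mathrm{REV}]\ge\mu-\sqrt{2sU\mu\ln(1/\delta)} .
$$

*Proof.* Both bounds become stronger as $\mu$ increases, wherever they are nontrivial. We may therefore assume $\sum_i\mathbb EY_i=\mu$. Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $Y_i^2\le UY_i$. Theorem 1 then yields
$$
\ln\mathbb E\,e^{-\lambda\,\mathrm{REV}}\le-\lambda\mu+s\lambda^2U\mu/2 .
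$$
The first claim is Markov's inequality with $\lambda=\varepsilon/(sU)$. The second follows from (5) by optimizing over $\lambda$. ∎

### C.1 Proof of Theorem 2

Part 1 follows from (1) and Lemma 3 with $s=1$.

For part 2, scale so that $L=1$. Let $V_1,\dots,V_k$ be independent and supported on the grid $u_j=\theta^{j/m}$, $0\le j\le m$, with $\Pr[V_i\ge u_j]=1/u_j$. Their mean is $\bar\alpha=1+m(1-\theta^{-1/m})$. Choose $m\ge k$ so large that $0\le\alpha^\star-\bar\alpha\le1/k$.

The matroid consists of $k$ parallel classes, presented one after another. Class $i$ presents buyers with values $u_0,u_1,\dots,V_i$. Thus $\mathrm{OPT}=\sum_iV_i$. Put $Z=\mathrm{ALG}-\mathrm{OPT}/\bar\alpha$.

**The variable $Z$ fluctuates.** Given the seed and the earlier classes, the welfare from class $i$ is either identically zero or equal to $p\,\mathbf 1\{V_i\ge p\}$ for some grid point $p$. The latter has mean $1$. Hence $Z=Z^\circ-K$, where $K\ge0$ counts classes of the first kind and $Z^\circ$ is a sum of $k$ martingale differences bounded by $\theta$.

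Each difference has conditional variance at least some $\sigma^2(\theta)>0$. To see this, fix four disjoint closed intervals of positive length in $(1,\theta)$. For large $m$, each contains $V_i$ with probability bounded away from zero. Whatever $p$ is, the welfare takes the same constant value on two of these intervals, while $V_i/\bar\alpha$ differs between them by a fixed positive amount.

It follows that $\mathbb E(Z^\circ)^2\ge\sigma^2k$. Azuma's inequality gives $\mathbb E(Z^\circ)^4=O(\theta^4k^2)$, so Hölder's inequality yields $\mathbb E|Z^\circ|=\Omega_\theta(\sqrt k)$. Since $\mathbb EK=-\mathbb EZ\le\mathbb E|Z|$, we obtain
$$
\mathbb E|Z|\ge\tfrac12\,\mathbb E|Z^\circ|=\Omega_\theta(\sqrt k).
$$

**A tail guarantee limits the fluctuation.** Suppose that $\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge\mathrm{OPT}/\alpha^\star-B$ on all these instances, with $B\ge0$. We have $\mathrm{OPT}/\bar\alpha-\mathrm{OPT}/\alpha^\star\le\theta$. So $Z'=Z+B+\theta$ has nonnegative $\mathsf{CVaR}_\delta$ on each fixed instance.

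If $Q$ is the quantile function of $Z'$ on that instance, then $Q\ge0$ beyond $\delta$, and
$$
\int_0^1Q_-\le\int_0^\delta Q_+\le\delta\int_0^1Q_+ .
$$
Averaging over instances gives $\mathbb EZ'_-\le\delta\,\mathbb EZ'_+$. Hence $(1-\delta)\,\mathbb EZ'_+\le\mathbb EZ'\le B+\theta$, and therefore $\mathbb E|Z|\le3(B+\theta)/(1-\delta)$. Comparing the two estimates shows that $B=\Omega_{\theta,\delta}(\sqrt k)$ for large $k$. ∎

### C.2 Proof of Corollary 1

Serve the first $q=\lfloor\sqrt g\rfloor$ buyers at price $L$, and call this set $S_0$. Then run the mechanism of Theorem 2 on $M/S_0$, and let $\mathrm{OPT}'\le\mathrm{OPT}$ be the optimum of the remaining instance.

If $T\le q$, the outcome is optimal. Otherwise $\mathrm{OPT}\ge qL$. If $q<T\le g$, all buyers are jointly independent, so $\mathrm{OPT}=v(S_0)+\mathrm{OPT}'$. If $T>g$, then $\mathrm{OPT}\ge gL$, and extending $S_0$ from an optimal set gives $\mathrm{OPT}'\ge\mathrm{OPT}-qU\ge(1-q\theta/g)\mathrm{OPT}$. In both cases Theorem 2 gives
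$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge\frac{\mathrm{OPT}}{\alpha^\star}\Big(1-\frac{q\theta}{g}-\sqrt{\frac{2\theta\alpha^\star\ln(1/\delta)}{q}}\Big).\qquad\blacksquare
$$

### C.3 Proof of Theorem 3

**Prices.** Let $m=\lceil2\ln\theta/\varepsilon\rceil$, $\beta=\theta^{1/m}$ and $\alpha_m=1+m(\beta-1)$. Since $\ln\beta\le\varepsilon/2$, we have $\alpha^\star\le\alpha_m\le(1+\varepsilon/2)\alpha^\star$.

Take $\mathcal P=\{L\beta^j:0\le j<m\}$. Let $P$ have mass $\beta/\alpha_m$ at $L$ and mass $(\beta-1)/\alpha_m$ at each other point. For $v\in[L\beta^j,L\beta^{j+1}]$ with $j<m$,
$$
\mathbb E[P\,\mathbf 1\{P\le v\}]\ge\frac L{\alpha_m}\Big(\beta+(\beta-1)\sum_{i=1}^j\beta^i\Big)=\frac{L\beta^{j+1}}{\alpha_m}\ge\frac v{\alpha_m}.
$$
So we may take $\mu=\mathrm{OPT}/\alpha_m$ in Lemma 3.

**Reviews.** Put
$$
\eta=\frac{\varepsilon^2}{8m\theta\alpha_m\ln(e/\delta)},\qquad\Phi_t=\sum_{p\in\mathcal P}r(A_t(p)).
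$$
The monitor calls a review as soon as $\Phi$ exceeds $1+\eta$ times its value at the start of the epoch. This schedule does not depend on the seed. We have $\Phi\ge1$ at the first review and $\Phi\le mk$ always. So there are at most $1+\ln(mk)/\ln(1+\eta)$ reviews. Since $m\le2\alpha^\star/\varepsilon$, this is within the stated bound.

**Tail bound.** One buyer raises each rank by at most one, and $\Phi\le m\,\mathrm{OPT}/L$. The width is therefore at most $s=1+\eta m\,\mathrm{OPT}/L$. Lemma 3 gives
$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge\mu-\mu\sqrt{2\eta m\theta\alpha_m\ln(1/\delta)}-\sqrt{2U\mu\ln(1/\delta)} .
$$
The middle term is at most $\varepsilon\mu/2$. The theorem follows from $(1-\varepsilon/2)\mathrm{OPT}/\alpha^\star\le\mu\le\mathrm{OPT}/\alpha^\star$. ∎

## Appendix D: Revisiting Theorem 4: Hard Instances and a Matching PPM

Scale so that $L=1$. The lower bound is trivial if $\theta^{1/n}\le6$. In D.1 and D.2 we therefore let $a=\lfloor\theta^{1/n}\rfloor\ge6$, and prove the bound $a/5\ge\theta^{1/n}/6$.

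### D.1 A Market with a Hidden Subspace

Let $R$ be a positive multiple of $2a^n$. A *block of rank $R$* has $n$ phases, each of $2R$ rounds. In every round, one buyer arrives for each nonzero vector of $\mathbb F_2^R$, in a fixed order. A set of buyers is independent if their vectors are distinct and linearly independent. Only the values will be random.

Put $\rho_i=R/a^{i-1}$ for $1\le i\le n+1$. A block of *type* $i\in\{1,\dots,n\}$ is generated as follows. Choose a uniformly random subspace $V$ of dimension $\rho_i$. In each round of each phase $j\le i$, draw $x\in V$ uniformly and independently. If $x\ne0$, the buyer with vector $x$ is *special* and has value $a^j$. All other buyers have value $1$.

The optimum of the block is at most $R+\rho_ia^i=(a+1)R$. It is at least $aR$ if the special vectors of phase $i$ span $V$. By a union bound over the hyperplanes of $V$, they do so with probability at least $1-2^{-R}$.

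**Lemma 4.** *Let $\epsilon_R=4nR\,2^{-R/(4a^n)}$. Every deterministic PPM satisfies*
$$
\sum_{i=1}^n\Pr_{\text{type }i}[\text{welfare}>3R]\le1+n\epsilon_R .
$$

*Proof.* **Signals.** Consider a round of phase $j$ in which a vector $x$ is drawn. Let $D$ be the set of vectors that would be quoted at most $a^j$ if every buyer in this round had value $1$. The set $D$ is determined by the earlier rounds.

If $x\in D$, the special buyer purchases. Otherwise the round proceeds exactly as if all values were $1$. The run is thus determined by one *signal* per round, equal to $x$ if $x\in D$ and to $\bot$ otherwise. Let $W$ be the span of the special vectors sold in earlier rounds. Its dimension is the number of those sales, and feasibility forces $D\cap W=\emptyset$.

**Disjoint success events.** Put $z=R/(2a^n)$ and $c_i=\rho_i-z$. Let $N_j$ be the number of special buyers served in phases $1,\dots,j$, with $N_0=0$. Define
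$$
\mathcal G_i=\{N_{i-1}<c_i\ \text{ and }\ N_i\ge c_{i+1}\}.
$$
Suppose that the type is $i$ and $\mathcal G_i$ fails. If $N_{i-1}\ge c_i$, at most $z\le\rho_{i+1}$ further special buyers can be served. Otherwise $N_i<\rho_{i+1}$. Either way, phase $i$ has at most $\rho_{i+1}$ special sales, and the welfare is at most
$$
R+\rho_ia^{i-1}+\rho_{i+1}a^i=3R .
$$

In the *reference experiment*, all $n$ phases have special buyers, drawn uniformly from the whole space. There the events $\mathcal G_i$ are disjoint, because $\mathcal G_i$ implies $N_{i'-1}\ge c_{i+1}\ge c_{i'}$ for all $i'>i$. It remains to show that the probability of $\mathcal G_i$ under type $i$ is within $\epsilon_R$ of its reference probability.

**Indistinguishability.** Stop the signal sequence at the end of phase $i$ or at the $c_i$-th special sale, whichever comes first. Since $c_i\ge c_{i+1}$, the stopped sequence determines whether $\mathcal G_i$ holds.

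Define a law $\Lambda_\ell$ on pairs (history, subspace) as follows. Draw the stopped history of $\ell$ rounds from the reference experiment. Then draw $V$ uniformly among the $\rho_i$-dimensional subspaces containing the current $W$. The law $\Lambda_0$ is the initial law of type $i$. We claim that one round of type $i$, started from $\Lambda_\ell$, produces a law within total variation distance $2^{1-z/2}$ of $\Lambda_{\ell+1}$.

Fix a history that has not stopped, so that $\dim W<\rho_i-z$. Put $\nu=|D|/2^R$ and $\nu_V=|D\cap V|/|V|$. We compare the two laws on each kind of signal.

- Under each law, all signals $x\in D$ are equally likely, and given such a signal, $V$ is uniform among the subspaces containing $W$ and $x$. The total masses of these signals are $\mathbb E\nu_V$ and $\nu$.
- On the signal $\bot$, the laws have densities $1-\nu_V$ and $1-\nu$ with respect to a uniform $V\supseteq W$.

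The distance is therefore at most $\mathbb E|\nu_V-\nu|$.

Let $f=\mathbf 1_D-\nu$, and let $x,y$ be independent uniform vectors of $V$. Then $\mathbb E(\nu_V-\nu)^2=\mathbb E f(x)f(y)$. The vectors $x,y$ are linearly independent modulo $W$ except with probability at most $3\cdot2^{-z}$. Conditioned on being so, they are uniform among such pairs, by invariance under the invertible linear maps that fix $W$ pointwise.

Both statements also hold for two independent uniform vectors of $\mathbb F_2^R$, for which $f(x)f(y)$ has mean zero. The two laws of $(x,y)$ are thus within distance $3\cdot2^{-z}$. The product $f(x)f(y)$ ranges over an interval of length at most one, so $\mathbb E(\nu_V-\nu)^2\le3\cdot2^{-z}$. The claim follows from the Cauchy–Schwarz inequality.

A Markov transition does not increase total variation distance. Summing over at most $2nR$ rounds bounds the total error by $2nR\cdot2^{1-z/2}=\epsilon_R$. ∎

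### D.2 Proof of the Lower Bound

Take the direct sum of $G$ blocks with ranks $R_g=2Ga^n(a+2)^g$, $g=1,\dots,G$. Present them in this order, generated independently with uniformly random types. The matroid is binary, and its rank $k$ satisfies $\ln k\le2G\ln(a+2)$ for large $G$. The blocks before block $g$ have total optimum at most $(a+1)\sum_{g'<g}R_{g'}\le R_g$.

Set
$$
c=\frac{\delta}{4n(a+2)\ln(a+2)},\qquad\gamma=\frac{\delta}{a+2}.
$$
Then $\Delta\le c\ln k$ implies $n\Delta/G\le\gamma/2$. Some block $g$ contains a review with probability at most $\Delta/G$. Conditioned on any one of its $n$ types, this probability is at most $\gamma/2$. We end the instance after block $g$.

Fix the seed and the earlier blocks. Let the *silent rule* be the behavior of the pricing rule on block $g$ when no further review is delivered, with price $\infty$ on histories where this behavior is undefined. The silent rule is a deterministic PPM. It agrees with the actual run unless a review is called in block $g$.

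Apply Lemma 4 to the silent rule, and average over the seed and the earlier blocks. For some type $i$ of block $g$, we obtain
$$
\Pr[\mathrm{ALG}>4R_g\mid\text{type }i]\le\frac1n+\epsilon_{R_g}+\frac\gamma2 .
$$
Now condition on $\mathrm{OPT}\ge aR_g$. This event depends only on the instance and has probability at least $1-2^{-R_g}$. Recall that $1/n\le1-\delta$, and note that $R_g\to\infty$ as $G\to\infty$. So for large $G$ there is a fixed instance with
$$
\mathrm{OPT}\ge aR_g,\qquad\Pr[\mathrm{ALG}>4R_g]\le1-\delta+\gamma ,
$$
where the probability is over the seed alone. Since $\mathrm{ALG}\le(a+2)R_g$ always,
$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\le4R_g+\frac\gamma\delta(a+2)R_g=5R_g .
$$
The ratio is thus at least $a/5$ on instances with arbitrarily large optimum. ∎

### D.3 Proof of the Upper Bound

Now let $a=\theta^{1/n}$. Draw $J$ uniformly from $\{1,\dots,n-1\}$, once. Run Algorithm 1 with one epoch per buyer, using a list that contains $a^J$ always and contains $1$ with probability $1/2$.

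This can be implemented without reviews. The set $A_t(1)$ consists of all earlier buyers. By induction on $t$, every earlier buyer of value at least $a^J$ lies in $\mathrm{cl}(S_t)$, so $\mathrm{cl}(S_t\cup A_t(a^J))=\mathrm{cl}(S_t)$. The mechanism is therefore a PPM.

Let $K_j$ be the number of optimal buyers with value at least $a^j$. Then $\mathrm{OPT}\le a\sum_{j=0}^{n-1}a^jK_j$. Given $J$, the tokens of Theorem 1 have total mean $(K_0+a^JK_J)/2$. For at least one value of $J$, this is at least $\mu=\mathrm{OPT}/(2na)$.

By Lemma 3, as $\mathrm{OPT}\to\infty$, the welfare is at least $(1-o(1))\mu$ with probability at least $\frac1{n-1}-o(1)$. The definition of $n$ gives $\frac1{n-1}>1-\delta$. Hence
$$
\mathsf{CVaR}_\delta[\mathrm{ALG}]\ge(1-o(1))\,\frac{\delta-1+\frac1{n-1}}{\delta}\,\mu=(1-o(1))\,\frac{\mathrm{OPT}}{C_\delta\theta^{1/n}} .\qquad\blacksquare
$$

## Appendix E: Revisiting Theorem 5: Pricing Design and Proof for Bundles

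**The Mechanism.** Put $h=1/(4dm)$ and $c_\ell=2^\ell L/(2d)$ for $0\le\ell\le m$, so that $c_m>U$. Maintain the allocated set $S$ and sets $T_0,\dots,T_{m-1}$, all initially empty. The *level* of an element $e$ is the least $\ell<m$ with $e\notin\mathrm{cl}(S\cup T_\ell)$, or $m$ if there is none. An element of level $\ell$ costs $c_\ell$, and bundle prices are additive.

Buyer $t$ requests a bundle $B_t$ of maximum utility, provided that this utility is nonnegative. Otherwise $B_t=\emptyset$, with value zero. Each element of $B_t$ is added to the set $T_\ell$ of its quoted level. An independent coin $\xi_t\sim\mathrm{Bernoulli}(h)$ then decides whether she receives the bundle and pays for it.

No requested element has level $m$. The elements of $B_t$ thus lie outside $\mathrm{cl}(S)$ and in different summands, so the allocation is feasible. A truthful request is optimal for either outcome of the coin.

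**Damage to the Optimum.** Fix an optimal allocation, and give each of its elements a weight equal to the value of its bundle. Let $X(\tau)$ be the set of its elements with weight at least $\tau$. Define
$$
H(S)=\int_0^U\big(|X(\tau)|-r(X(\tau)\mid S)\big)\,d\tau .
$$
The integrand equals $|X(\tau)|+|S|-r(X(\tau)\cup S)$. Granting request $t$ therefore increases $H$ by
$$
\kappa_t=\int_0^U\big|B_t\cap\mathrm{cl}(S_t\cup X(\tau))\big|\,d\tau\le dU .
$$
The final damage is $H=\sum_t\xi_t\kappa_t$.

Suppose that an element of level $\ell$ is counted in $\kappa_t$ at threshold $\tau$. Adding it to $T_\ell$ lowers $r(X(\tau)\mid S\cup T_\ell)$ by one, whether or not the request is granted. This rank starts at $|X(\tau)|$, never increases, and is nonnegative. So on every run,
$$
K:=\sum_t\kappa_t\le m\int_0^U|X(\tau)|\,d\tau\le dm\,\mathrm{OPT}. \tag{6}
$$

**The Value of the Requests.** Let $W=\sum_tv_t(B_t)$, and let $u_t\ge0$ be the utility of request $t$ at the quoted prices. With the final sets $T_\ell$, we have $W=\sum_tu_t+\sum_\ell c_\ell|T_\ell|$.

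For the final set $S$, the greedy algorithm in $M/S$ retains optimal elements of total weight $\int_0^Ur(X(\tau)\mid S)\,d\tau$. It therefore discards weight $H$. Drop every optimal bundle that contains a discarded element. The remaining bundles $O_t$ have total value at least $\mathrm{OPT}-H$, and their union is independent in $M/S$.

Since $c_\ell=c_0+\sum_{\ell'<\ell}c_{\ell'}$ and closures only grow, each remaining bundle satisfies
$$
v_t(O_t)\le u_t+\frac L2+\sum_{\ell<m}c_\ell\,\big|O_t\cap\mathrm{cl}(S\cup T_\ell)\big| .
$$
At most $|T_\ell|$ remaining elements lie in $\mathrm{cl}(S\cup T_\ell)$. Summing over the remaining bundles and using $L/2\le v_t(O_t)/2$ gives, on every run,
$$
\mathrm{OPT}\le H+2W. \tag{7}
$$

**Putting Everything Together.** For $x,y\in[0,1]$,
$$
e^{y-x}-1\le(e^{-x}-1)+(e^y-1)\le-x/2+2y .
$$
Apply this with $x=v_t(B_t)/U$ and $y=h\kappa_t/(4U)$, both of which are determined before $\xi_t$ is drawn. The conditional mean of $e^{\xi_t(y-x)}$ is then at most $e^{h(-x/2+2y)}$. Iterating over $t$ yields
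$$
\mathbb E\exp\!\Big(\frac1U\Big(-\mathrm{ALG}+\frac h4(H+2W)-\frac{h^2}2K\Big)\Big)\le1 .
$$
By (6) and (7), $\frac h4(H+2W)-\frac{h^2}2K\ge h\,\mathrm{OPT}/8$. Hence $\mathbb E\,e^{-\mathrm{ALG}/U}\le e^{-\mathrm{OPT}/(32dmU)}$, and (5) with $\lambda=1/U$ proves the theorem. ∎
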